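# Nonparametric Bayes factors for conditional independence control type I error

Claude

*Autonomous unpublished manuscript*

## Summary

A Bayes factor for independence of $Y$ and $X$ given $Z$ compares two infinite-dimensional models, and neither marginal likelihood is known with any precision. We show that their ratio can still be controlled when the null prior is the projection of a single encompassing prior. The Bayes factor is then the reciprocal of a posterior Laplace transform of the empirical conditional mutual information. For an arbitrary prior, we prove a finite-sample bound under the null that involves the product of the errors in the conditional densities of $X$ and $Y$ given $Z$, and no measure of model complexity. If the posterior concentrates where density ratios are bounded and this product is $o(n^{-1/2})$, rejecting when the Bayes factor exceeds $1/\alpha$ has asymptotic level $\alpha$. The rate cannot be relaxed. The result extends to variable selection and decomposable graphs, and holds for Dirichlet process mixtures of normals when dependence is assessed on a bounded window. For a second adaptive prior it gives consistent graph selection with fixed model weights. By contrast, thresholding the posterior probability that the empirical conditional mutual information is positive can have type I error tending to one.

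## 1. Introduction

Many questions in statistics come down to whether a response $Y$ is independent of predictors $X$ once covariates $Z$ are accounted for, written $Y\perp X\mid Z$. The standard Bayesian measure of evidence is the Bayes factor. In regular parametric models its sampling behaviour follows from a Laplace approximation. When the densities are unspecified, both hypotheses are infinite-dimensional and no such approximation is available.

The frequentist theory is well developed. No test is uniformly valid and has nontrivial power without restrictions on the null (Shah & Peters, 2020), and there are obstacles even to pointwise validity (Sutherland, 2026). Neykov et al. (2021) obtain minimax rates under smoothness. The test of Shah & Peters (2020) is valid when a product of two regression errors is $o(n^{-1/2})$. E-values, which are nonnegative statistics with null expectation at most one, are constructed by Grünwald, Henzi & Lardy (2024) when the law of $X$ given $Z$ is known. A recent preprint (arXiv:2612.10837) obtains approximate e-values under a product rate condition by splitting the sample.

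Nonparametric Bayes factors for the problem have been proposed by Teymur & Filippi (2019) and, for categorical $X$ and $Z$, by Jiang et al. (2017). General theory under the null mostly concerns a point or parametric hypothesis (Dass & Lee, 2004; McVinish et al., 2009; Hairault et al., 2022). With two infinite-dimensional models, the usual bounds determine a log marginal likelihood only up to a multiple of $n\epsilon_n^2$, where $\epsilon_n$ is the contraction rate. Existing arguments therefore need the larger model to have exponentially less prior mass near the truth (Ghosal et al., 2008, Corollary 3.1; Jiang & Tokdar, 2021). Bayes factors with a composite null are usually not e-values (Ramdas & Wang, 2024). The null prior that makes them so is defined through an optimization problem that changes with $n$ (Grünwald, de Heide & Koolen, 2024).

Kunihama & Dunson (2014) set Bayes factors aside for three reasons: null priors with large support are hard to construct, marginal likelihoods are hard to approximate, and their behaviour is not understood. They instead fitted one encompassing model, and declared dependence when the empirical conditional mutual information was positive with high posterior probability. They proved that this quantity is estimated consistently, which leaves the rate of false positives open.

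In this article we show that the Laplace transform of their statistic, unlike its sign, gives a valid test. The transform is the Bayes factor for the projection of the encompassing prior onto the null. Projected priors are due to McCulloch & Rossi (1992); see also Dawid & Lauritzen (1993, 2001). Our contribution is the theorem that this Bayes factor is asymptotically an e-value, under a sharp, doubly robust condition on the encompassing posterior alone. It needs no sample splitting, conjugacy or upper bound on prior mass. We know of no earlier guarantee of this generality for a Bayes factor between two infinite-dimensional models.

## 2. Bayes factors for conditional independence

### 2.1. Projection of an encompassing prior

The data $D_n$ are independent observations $O_i=(y_i,x_i,z_i)$, $i=1,\ldots,n$, from a law $P_0$ with density $f_0$ relative to a product measure. Write $P_n$ for the empirical measure, $Pg=\int g\,dP$, $E_0$ for expectation over the data and $KL$ for Kullback–Leibler divergence. Let $\Pi$ be a prior on strictly positive densities, with $f(o)$ jointly measurable in $(f,o)$. Marginal and conditional densities are identified by their arguments.

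The projection of $f$ onto the null is
$$
\bar f(y,x,z)=f(y,z)f(x,z)/f(z).
$$
It has the same $(y,z)$ and $(x,z)$ margins as $f$. The statistic of Kunihama & Dunson (2014) is $\zeta(f,P_n)=P_n\log(f/\bar f)$, and the true conditional mutual information is $\zeta_0=P_0\log(f_0/\bar f_0)$.

As null prior we take the law of $\bar f$ when $f\sim\Pi$. If $f_0=\bar f_0$, then $KL(f_0,\bar f)\le 2KL(f_0,f)$. Every null density in the Kullback–Leibler support of $\Pi$ is therefore in that of the null prior. With $L_n(f)=\prod_i f(O_i)$, put
$$
m(A)=\int_A L_n(f)\,d\Pi,\qquad \bar m(A)=\int_A L_n(\bar f)\,d\Pi ,
$$
and omit $A$ when it is the whole space. The Bayes factor in favour of dependence is $B_n=m/\bar m$, and Bayes' formula gives
$$
B_n^{-1}=\int \exp\{-n\zeta(f,P_n)\}\,\Pi(df\mid D_n). \tag{1}
$$

Under the assumptions of Theorem 1 of Kunihama & Dunson (2014), $\zeta_0$ is the rate at which evidence accumulates.

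**Proposition 1.** *Suppose that $\Pi\{KL(f_0,f)<\epsilon\}>0$ for all $\epsilon>0$. Suppose also that, as $f$ ranges over a set of prior probability one, the functions $\log(f_0/f)$ and their analogues for the $(y,z)$, $(x,z)$ and $z$ margins form $P_0$-Glivenko–Cantelli classes. Then $n^{-1}\log B_n\to\zeta_0$ almost surely.*

All proofs are given in the Appendix. Under the null, Proposition 1 says only that $\log B_n=o(n)$, whereas a test needs an upper bound of constant order.

### 2.2. Theory under the null

Define the relative errors
$$
a_f(x,z)=\frac{f(x\mid z)}{f_0(x\mid z)}-1,\qquad b_f(y,z)=\frac{f(y\mid z)}{f_0(y\mid z)}-1,
$$
and for a set $A$ of densities let
$$
\Delta(A)=\sup_{f,g\in A}P_0(a_f^2b_g^2).
$$
If $\|a_f\|_4\le\delta_X$ and $\|b_f\|_4\le\delta_Y$ on $A$, with norms in $L_4(P_0)$, then $\Delta(A)\le\delta_X^2\delta_Y^2$. For $\Pi(A)>0$, the Bayes factor decomposes as
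$$
B_n=\frac{R_n(A)}{\Pi(A\mid D_n)}\,\frac{\bar m(A)}{\bar m},\qquad R_n(A)=\frac{m(A)}{\bar m(A)}. \tag{2}
$$
Since $\bar m(A)\le\bar m$, it is enough to control $R_n(A)$ for a set that carries most of the encompassing posterior.

**Theorem 1.** *Suppose that $Y\perp X\mid Z$ under $f_0$. Let $\Pi$ be any prior, and let $A$ be a set with $\Pi(A)>0$ on which $K^{-1}\le f/f_0\le K$. There is a constant $C_K$, depending only on $K$, such that with $\tau=C_K\,n\Delta(A)$, for every $n$,*
$$
E_0\{R_n(A)^s\}\le\exp\Big(\frac{\tau s}{1-s}\Big)\qquad(0<s<1), \tag{3}
$$
$$
P_0^n\{\log R_n(A)\ge t\}\le\exp\{-(t^{1/2}-\tau^{1/2})^2\}\qquad(t\ge\tau). \tag{4}
$$

Neither the entropy of $A$ nor its prior mass appears. The proof changes the likelihood from $\bar f$ to $f$ one observation at a time, in the manner of Lindeberg's method (Chatterjee, 2006). The leading effect of each change vanishes because $f$ and $\bar f$ share their margins. What remains is linear in an average of $f-\bar f$, and concavity of $x\mapsto x^s$ absorbs it at a cost of order $\Delta(A)$.

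Following Ignatiadis et al. (2024), call a nonnegative sequence $B_n$ an *asymptotic e-value* if
$$
\limsup_{n\to\infty}E_0\{\min(B_n,M)\}\le1\quad\text{for every }M<\infty. \tag{5}
$$
This implies $\limsup P_0^n(B_n\ge1/\alpha)\le\alpha$ for every $\alpha\in(0,1)$.

**Corollary 1.** *Suppose that $Y\perp X\mid Z$ under $f_0$. Let $A_n$ satisfy the conditions of Theorem 1 with a fixed $K$, and suppose that $n\Delta(A_n)\to0$ and $\Pi(A_n\mid D_n)\to1$ in probability. Then $B_n$ is an asymptotic e-value. If also $\bar m(A_n)/\bar m\to0$ in probability, then $B_n\to0$ in probability. Both $\Pi$ and $f_0$ may vary with $n$.*

It suffices to learn each conditional density at rate $o(n^{-1/4})$, and a fast rate for one compensates for a slow rate for the other. No rate is required for the density of $Z$ or for $f/\bar f$. With equal prior odds, declaring dependence when its posterior probability exceeds 0.95 then has limiting type I error at most $1/19$. When $f_0(x\mid z)$ is known and built into the prior, $\Delta=0$ and $R_n(A)$ is an exact e-value, in agreement with Grünwald, Henzi & Lardy (2024).

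No exact e-value is systematically larger than $B_n$. If $E_n\ge0$ has expectation at most one under every $\bar f$, then under the prior predictive density $m$ the mean of $E_n/B_n$ is $\int E_n\bar m\le1$. This is the optimality argument of Grünwald, de Heide & Koolen (2024), and Corollary 1 supplies the validity that it lacks for a general null prior.

Validity also does not require accurate computation. By Jensen's inequality, any $\hat B_n\ge0$ with $E(\hat B_n\mid D_n)=B_n$ inherits (5). Annealed importance sampling (Neal, 2001) gives such an estimator with any number of steps. It moves through the laws proportional to $e^{-un\zeta(f,P_n)}\Pi(df\mid D_n)$ from $u=1$ to $u=0$, and must start from an exact draw at $u=1$. The reciprocal of a plain Monte Carlo average in (1) is biased upwards and is not covered.

### 2.3. Variable and graph selection

Now let the observations lie in $\mathbb R^d$, $d\ge2$, with Lebesgue densities. Density ratios are rarely bounded in the tails, so we assess dependence on a fixed bounded rectangle, taken to be $W=[0,1]^d$. If the sample space is $W$, this is no restriction. For $S\subset\{1,\ldots,d\}$, let $f_S$ be the function on $W$ obtained by integrating $f$ over $[0,1]$ in each coordinate outside $S$. In particular, $f_\emptyset=\int_Wf$.

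The vertices of a decomposable graph $G$ can be ordered so that each vertex $j$ and its earlier neighbours $S_j$ form a complete set $S_j^+=S_j\cup\{j\}$. Define
$$
f^G=f_\emptyset\prod_{j=1}^d\frac{f_{S_j^+}}{f_{S_j}}\ \text{ on }W,\qquad f^G=f\ \text{ off }W. \tag{6}
$$
We use the following standard facts (Dawid & Lauritzen, 1993; Lauritzen, 1996). The function $f^G$ is a density and does not depend on the ordering. It satisfies $(f^G)_S=f_S$ for every complete $S$. It equals $f$ exactly when the conditional law on $W$ is Markov with respect to $G$.

Call $G$ *true* if $f_0^G=f_0$. This holds whenever $f_0$ factorizes according to $G$ on $\mathbb R^d$, and every decomposable supergraph of a true graph is true. Let $m_G(A)=\int_AL_n(f^G)\,d\Pi$. As in (1), $m_G/m$ is the encompassing posterior mean of $\exp\{-nP_n\log(f/f^G)\}$.

For an integer $r$, let $V_k$ be the space of functions on $W$ that are polynomials of degree at most $r$ in each coordinate on each of the $k^d$ cubes of the regular grid. Write $N$ for a covering number.

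**Condition 1.** The density $f_0$ is bounded and bounded away from zero on $W$. There are an integer $r$, sets $\mathcal F_n$ and sequences $t_n$, $k_n$ and $a_n\to\infty$, with $a_n\le k_n^d=o(n^{1/3})$, such that for $\epsilon_n^2=k_n^d/n$ and large $n$:

(a) $nt_n-\log\Pi\{KL(f_0,f)\le t_n\}=o(a_n)$;

(b) $\Pi(\mathcal F_n^c)\le e^{-a_n}$ and $\log N(n^{-1},\mathcal F_n,\|\cdot\|_1)=O(k_n^d)$;

(c) uniformly over $f\in\mathcal F_n$, the supremum distance on $W$ from $f-f_0$ to $\bigcup_{k\le2k_n}V_k$ is $O(\epsilon_n)$.

Parts (a) and (b) are versions of the usual prior mass and entropy conditions, and (c) limits the resolution of the sieve. They concern only the encompassing prior.

**Theorem 2.** *Suppose that Condition 1 holds, and let $G$ and $H$ be decomposable.*

*(i) If $H$ is true and $G$ is not, then $m_H/m_G\ge e^{a_n/4}$ with probability tending to one.*

*(ii) If $G$ is true and $G\subset H$, then $m_H/m_G$ is an asymptotic e-value.*

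*(iii) Suppose that a list of decomposable graphs has a smallest true member $G_0$. Give a graph with $e$ edges prior weight proportional to $\lambda_n^e$, where $\lambda_n\to0$ and $\log(1/\lambda_n)=o(a_n)$. Then the posterior probability of $G_0$ tends to one in probability.*

In (iii), $\lambda_n$ may decrease arbitrarily slowly, so it need not be matched to an unknown contraction rate.

For variable selection among $X_1,\ldots,X_p$, join all the predictors to each other and join $Y$ to those in a subset $\gamma$. This decomposable graph represents $Y\perp X_{-\gamma}\mid X_\gamma$. A smallest true subset exists because $f_0$ is positive on $W$, so Theorem 2 covers the search over all $2^p$ subsets.

One may instead test the $p$ hypotheses $Y\perp X_j\mid X_{-j}$, with Bayes factors $B_{n,j}$. The rule of Wang & Ramdas (2022) selects the $k$ largest, where $k$ is the greatest integer for which they are all at least $p/(\alpha k)$. Its false discovery proportion is at most $(\alpha/p)\sum\min(B_{n,j},p/\alpha)$, where the sum is over true nulls. By (ii), its limiting false discovery rate is at most $\alpha$.

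## 3. Two counterexamples

In both examples, $X$ and $Y$ are independent and uniform on $\{-1,1\}$ under $P_0$. The first shows that the rate in Corollary 1 is the weakest possible, even for a prior supported on one density.

**Proposition 2.** *Let $Z$ be constant, and let the prior be a point mass at*
$$
f(y,x)=\{(1+ax)(1+by)+abxy\}/4,
$$
*where $a,b>0$ tend to zero with $n$, so that $\Delta=a^2b^2$. If $n\Delta\to v\in(0,\infty)$, then $\log B_n\to N(v/2,v)$ in distribution, and $B_n$ is not an asymptotic e-value. If $n\Delta\to\infty$, then $B_n\to\infty$ in probability.*

The second shows that the sign of $\zeta(f,P_n)$ can mislead even when both margins are known.

**Proposition 3.** *Let $Z$ be independent of $(X,Y)$, with probabilities $q_z\propto1/(z\log^2z)$ for $z=2,3,\ldots$. Under the prior, let $f(y,x,z)=q_z(1+c_zxy)/4$, with the $c_z$ independent and uniform on $[-1/2,1/2]$. Then the assumptions of Proposition 1 hold and $E_0(B_n)=1$ for every $n$, but*
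$$
\Pi\{\zeta(f,P_n)>0\mid D_n\}\to1\quad\text{in probability}.
$$

## 4. Application to adaptive priors

First consider the Dirichlet process mixture
$$
f(o)=\int\prod_{j=1}^d\phi_{\sigma_j}(o_j-\mu_j)\,Q(d\mu). \tag{7}
$$
Here $\phi_\sigma$ is the centred normal density with standard deviation $\sigma$, and $Q$ is a Dirichlet process with a nondegenerate normal base distribution. Independently of $Q$, the $\sigma_j^{-d}$ are independent with a common gamma law.

We impose the smoothness assumptions of Shen et al. (2013). Let $\underline\beta$ be the largest integer strictly below $\beta$. The density $f_0$ has derivatives up to order $\underline\beta$, and for a function $L$ and positive constants $c_1,\ldots,c_4,\eta$,
$$
\begin{gathered}
|D^lf_0(o+h)-D^lf_0(o)|\le L(o)e^{c_1\|h\|^2}\|h\|^{\beta-\underline\beta}\quad(|l|=\underline\beta),\qquad f_0(o)\le c_2e^{-c_3\|o\|^{c_4}},\\
P_0(|D^lf_0|/f_0)^{(2\beta+\eta)/|l|}<\infty\quad(1\le|l|\le\underline\beta),\qquad P_0(L/f_0)^{(2\beta+\eta)/\beta}<\infty .
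\end{gathered}\tag{8}
$$

**Theorem 3.** *Suppose that (8) holds for some $\beta>d$, with $L$ bounded and $f_0$ positive on $W$. Then the prior (7) satisfies Condition 1 with $a_n$ a positive power of $n$, and the conclusions of Theorem 2 hold.*

Theorem 3 gives valid and consistent tests without knowledge of $\beta$. It does not assert that the Bayes factor tends to zero under the null. That stronger property holds for the following prior on the sample space $W$. Draw $k\ge1$ with probability proportional to $\exp(-k^d)$. Given $k$, draw $f$ uniformly from the compact convex set $\mathcal D_k$ of probability densities in $V_k$.

**Theorem 4.** *Let $f_0$ be a positive $\beta$-Hölder density on $W$, with $d<\beta\le r+1$. Suppose that at least one of its univariate margins is not piecewise polynomial. Then the prior just described satisfies Condition 1, and $m_H/m_G\to0$ in probability whenever $G\subsetneq H$ are true decomposable graphs. Consequently, for a list as in Theorem 2(iii) and any fixed positive prior weights, the posterior probability of $G_0$ tends to one in probability.*

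The minimax rate for $\beta$-smooth densities is $o(n^{-1/4})$ as soon as $\beta>d/2$. The stronger requirement $\beta>d$ arises in passing from a Hellinger rate to an $L_4$ rate. We have not determined whether it can be weakened for these two priors.

## Appendix

### Proof of Proposition 1

We have
$$
B_n=e^{n\zeta(f_0,P_n)}\,\frac{\int\exp\{-nP_n\log(f_0/f)\}\,d\Pi}{\int\exp\{-nP_n\log(\bar f_0/\bar f)\}\,d\Pi}.
$$
Almost surely and uniformly in $f$, the two empirical means converge to $KL(f_0,f)$ and to $\kappa_{yz}+\kappa_{xz}-\kappa_z$, where each $\kappa$ is the divergence between the indicated margins. By data processing, the second limit lies in $[0,2KL(f_0,f)]$. Both limits are thus nonnegative, and arbitrarily small with positive prior probability. Hence both integrals are $e^{o(n)}$. Finally, $\zeta(f_0,P_n)\to\zeta_0$ by the strong law. ∎

### A replacement lemma

**Lemma 1.** *Let $p_\theta$ and $\bar p_\theta$ be jointly measurable functions with values in $[K^{-1},K]$. Let $\Psi$ be a set of bounded functions such that $P_0\{\psi(p_\theta-\bar p_\theta)\}=0$ for all $\theta$ and all $\psi\in\Psi$. Fix $s\in(0,1)$. Suppose that for any probability measures $\mu$ and $\nu$, the mixtures $u=\int\bar p_\theta\,d\mu$ and $v=\int\bar p_\theta\,d\nu$ satisfy*
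$$
P_0(u^{s-1}v^{-s}-\psi)^2\le\omega^2\quad\text{for some }\psi\in\Psi. \tag{A1}
$$
*Then, for every probability measure $\Pi$ on $\theta$,*
$$
E_0\left\{\frac{\int\prod_{i=1}^np_\theta(O_i)\,d\Pi}{\int\prod_{i=1}^n\bar p_\theta(O_i)\,d\Pi}\right\}^s\le\exp\left\{\frac{K^4n\omega^2s}{2(1-s)}\right\}.
$$

*Proof.* For $j=0,\ldots,n$, let
$$
R_j=\frac{\int\prod_{i\le j}p_\theta(O_i)\prod_{i>j}\bar p_\theta(O_i)\,d\Pi}{\int\prod_{i=1}^n\bar p_\theta(O_i)\,d\Pi}.
$$
Thus $R_0=1$, and $R_n$ is the ratio in the lemma. Fix $j\ge1$ and condition on all observations except $O_j$. Define probability measures
$$
d\mu\propto\prod_{i<j}p_\theta(O_i)\prod_{i>j}\bar p_\theta(O_i)\,d\Pi,\qquad d\nu\propto\prod_{i\ne j}\bar p_\theta(O_i)\,d\Pi,
$$
and let $\varrho$ be the ratio of their normalizing constants. With $u,v$ as in the statement and $w=\int p_\theta\,d\mu$,
$$
R_j=\varrho\,w(O_j)/v(O_j),\qquad R_{j-1}=\varrho\,u(O_j)/v(O_j).
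$$
Neither $\varrho$ nor the functions $u,v,w$ depend on $O_j$.

On $(0,K]$, the second derivative of $x^s$ is at most $-s(1-s)K^{s-2}$. Since $v^{-s}\ge K^{-s}$, Taylor's theorem gives
$$
(w/v)^s\le(u/v)^s+s\,u^{s-1}v^{-s}(w-u)-\frac{s(1-s)}{2K^2}(w-u)^2 .
$$
Take $\psi$ from (A1). By Fubini's theorem, $P_0\{\psi(w-u)\}=0$, so we may subtract $\psi$ from the factor $u^{s-1}v^{-s}$ when integrating. With $\delta^2=P_0(w-u)^2$, the Cauchy–Schwarz inequality yields
$$
P_0(w/v)^s-P_0(u/v)^s\le s\omega\delta-\frac{s(1-s)}{2K^2}\delta^2\le\frac{K^2\omega^2s}{2(1-s)}.
$$
Also $P_0(u/v)^s\ge K^{-2}$. Multiplying by $\varrho^s$ and averaging over the other observations,
$$
E_0(R_j^s)\le\left\{1+\frac{K^4\omega^2s}{2(1-s)}\right\}E_0(R_{j-1}^s).
$$
Iteration over $j$ proves the lemma. ∎

### Proofs of Theorem 1 and Corollary 1

Apply Lemma 1 with $\theta=f$, the prior conditioned on $A$, $p_f=f/f_0$ and $\bar p_f=\bar f/f_0$. Let $\Psi$ consist of the sums $\psi_1(x,z)+\psi_2(y,z)$ of bounded functions. The orthogonality assumption holds because $f$ and $\bar f$ have the same $(x,z)$ and $(y,z)$ margins.

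Since $f_0=\bar f_0$,
$$
\bar p_f=c_f(1+a_f)(1+b_f),\qquad c_f(z)=f(z)/f_0(z).
$$
Here $c_f\in[K^{-1},K]$, while $1+a_f$ and $1+b_f$ lie in $[K^{-2},K^2]$. To verify (A1), define for $\eta\in[0,1]^2$
$$
u_\eta=\int c_f(1+\eta_1a_f)(1+\eta_2b_f)\,d\mu(f).
$$
Define $v_\eta$ likewise from $\nu$, and put $\Phi(\eta)=u_\eta^{s-1}v_\eta^{-s}$. Both mixtures take values in $[K^{-5},K^5]$. Now $\Phi(1,0)$ depends only on $(x,z)$, $\Phi(0,1)$ only on $(y,z)$, and $\Phi(0,0)$ only on $z$. Therefore $\psi=\Phi(1,0)+\Phi(0,1)-\Phi(0,0)$ belongs to $\Psi$, and
$$
u^{s-1}v^{-s}-\psi=\int_0^1\!\!\int_0^1\partial_1\partial_2\Phi(\eta)\,d\eta_1\,d\eta_2 .
$$

The first and second derivatives of $(u,v)\mapsto u^{s-1}v^{-s}$ are bounded on $[K^{-5},K^5]^2$, uniformly in $s$. Moreover,
$$
|\partial_1u_\eta|\le K^3\!\int|a_f|\,d\mu,\quad|\partial_2u_\eta|\le K^3\!\int|b_f|\,d\mu,\quad|\partial_1\partial_2u_\eta|\le K\!\int|a_fb_f|\,d\mu,
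$$
and similarly for $v_\eta$. With $\rho=(\mu+\nu)/2$, the chain rule and the Cauchy–Schwarz inequality give
$$
(\partial_1\partial_2\Phi)^2\le C_K'\int a_f^2\,d\rho(f)\int b_g^2\,d\rho(g).
$$
Integrating with respect to $P_0$ proves (A1) with $\omega^2=C_K'\Delta(A)$. Lemma 1, with $K^5$ in place of $K$, gives (3). Markov's inequality with $s=1-(\tau/t)^{1/2}$ gives (4). If $\tau=0$, let $s\uparrow1$; if $t=\tau$, the bound is trivial.

For the corollary, (2) shows that $\Pi(A_n\mid D_n)B_n\le R_n(A_n)$. Hence
$$
\min(B_n,M)\le\min\{R_n(A_n),M\}+M\,\Pi(A_n^c\mid D_n)\le M^{1-s}R_n(A_n)^s+M\,\Pi(A_n^c\mid D_n). \tag{A2}
$$
Take expectations, let $n\to\infty$ and then let $s\uparrow1$ to obtain (5). The last assertion follows from (2), because $R_n(A_n)$ is bounded in probability. ∎

### Proof of Theorem 2

Constants $C$ below do not depend on $n$ or $f$.

*Step 1: two bounds for projections.* For every decomposable $G$ and every true $H$,
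$$
\|f^G-g^G\|_1\le(2d+1)\|f-g\|_1,\qquad KL(f_0,f^H)\le(d+1)KL(f_0,f). \tag{A3}
$$
For the first, replace the factors in (6) one at a time. The factor $f_\emptyset$ and the region outside $W$ together contribute at most $\|f-g\|_1$. The $j$th factor contributes
$$
\int_W f_{S_j}\left|\frac{f_{S_j^+}}{f_{S_j}}-\frac{g_{S_j^+}}{g_{S_j}}\right|\le\|f_{S_j^+}-g_{S_j^+}\|_1+\|f_{S_j}-g_{S_j}\|_1\le2\|f-g\|_1 .
$$
For the second, put $\kappa_S=\int_Wf_{0,S}\log(f_{0,S}/f_S)+\int_{W^c}f_0\log(f_0/f)$. This is the divergence for the statistic that reports $O_S$ if $O\in W$ and $O$ otherwise, so it lies in $[0,KL(f_0,f)]$. The bound follows from $KL(f_0,f^H)=\kappa_\emptyset+\sum_j(\kappa_{S_j^+}-\kappa_{S_j})$.

*Step 2: concentration.* Let $H$ be true and let $U_n=\{f:KL(f_0,f)\le t_n\}$. By Jensen's inequality,
$$
\log\frac{L_n(f_0)}{m_H}\le-\log\Pi(U_n)+\frac1{\Pi(U_n)}\int_{U_n}\log^+\frac{L_n(f_0)}{L_n(f^H)}\,d\Pi .
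$$
The negative part of the log likelihood ratio has mean at most one, so by (A3) the last term has mean at most $(d+1)nt_n+1$. Condition 1(a) then gives, with probability tending to one,
$$
m_H\ge e^{-a_n/2}L_n(f_0). \tag{A4}
$$

Let $h(f,g)=\|f^{1/2}-g^{1/2}\|_2$. We use the testing theorem of Le Cam and Birgé (Ghosal & van der Vaart, 2017, Appendix D). It states that if $h(f_1,f_0)\ge\epsilon$, there is a test of $f_0$ against $\{g:h(g,f_1)<\epsilon/2\}$ with both error probabilities at most $e^{-cn\epsilon^2}$, where $c>0$ is universal.

For any decomposable $G$, put $A_n^G=\{f\in\mathcal F_n:h(f^G,f_0)\le M_0\epsilon_n\}$. By (A3) and Condition 1(b), the set $\{f^G:f\in\mathcal F_n\setminus A_n^G\}$ is covered by $e^{Cn\epsilon_n^2}$ Hellinger balls of radius $O(n^{-1/2})=o(\epsilon_n)$, with centres in that set. Fix $M_0$ large. The maximum $\varphi_n$ of the corresponding tests has both error probabilities at most $e^{-n\epsilon_n^2}\le e^{-a_n}$. Fubini's theorem gives
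$$
E_0\big[(1-\varphi_n)\,m_G\{(A_n^G)^c\}/L_n(f_0)\big]\le e^{-a_n}+\Pi(\mathcal F_n^c)\le2e^{-a_n}.
$$
Hence, with probability tending to one,
$$
m_G\{(A_n^G)^c\}\le e^{-3a_n/4}L_n(f_0). \tag{A5}
$$

Since $(f^G)^G=f^G$, (A3) implies $\|f_0-f_0^G\|_1\le(2d+2)\|f_0-f^G\|_1$. If $G$ is not true, $A_n^G$ is therefore empty for large $n$, and (A4) and (A5) prove (i). If $H$ is true, they give $m_H(A_n^H)/m_H\to1$ in probability.

*Step 3: stronger norms.* Let $H$ be true, let $f\in A_n^H$ and let $S$ be complete in $H$. Put $g=f_S-f_{0,S}$. Since $(f^H)_S=f_S$, and marginalization does not increase Hellinger distance,
$$
\|g\|_2\le C(1+\|g\|_\infty)^{1/2}\epsilon_n .
$$
Every $q\in V_k$ satisfies $\|q\|_\infty\le Ck^{d/2}\|q\|_2$, and its margins belong to $V_k$. Condition 1(c) therefore shows that $g$ is bounded and that
$$
\|g\|_\infty\le Ck_n^{d/2}(\|g\|_2+\epsilon_n).
$$
As $k_n^{d/2}\epsilon_n\to0$, these two inequalities imply, for large $n$,
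$$
\|f_S-f_{0,S}\|_2\le C\epsilon_n,\qquad\|f_S-f_{0,S}\|_\infty\le Ck_n^{d/2}\epsilon_n\to0. \tag{A6}
$$
The same bounds hold for the normalized relative error $w_S=(f_S/f_\emptyset)/(f_{0,S}/f_{0,\emptyset})-1$. In particular,
$$
\|w_S\|_4^4\le Ck_n^d\epsilon_n^4=Ck_n^{3d}/n^2=o(1/n). \tag{A7}
$$

*Step 4: replacement.* Let $G\subset H$ be true, and put $R_n=m_H(A_n^H)/m_G(A_n^H)$. Condition on which observations fall in $W$ and on the values of the others. The remaining $n'\le n$ observations are independent with law $P_0(\cdot\mid W)$. Then $R_n$ has the form in Lemma 1, with
$$
p_f=\frac{f^H/f_\emptyset}{f_0/f_{0,\emptyset}},\qquad\bar p_f=\frac{f^G/f_\emptyset}{f_0/f_{0,\emptyset}}=\prod_j\frac{1+w_{S_j^+}}{1+w_{S_j}},
$$
where the $S_j$ refer to $G$. The prior in the lemma is proportional to $f_\emptyset^{n'}\prod_{O_i\notin W}f(O_i)\,d\Pi$ on $A_n^H$. By (A6), $p_f$ and $\bar p_f$ lie in $[1/2,2]$ for large $n$.

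Let $\Psi$ consist of sums of bounded functions of $o_S$, with $S$ complete in $G$. Orthogonality holds because $(f^H)_S=f_S=(f^G)_S$ for these sets. Put
$$
\ell_f=\sum_j(w_{S_j^+}-w_{S_j})\in\Psi,\qquad e_f^2=\sum_j(w_{S_j^+}^2+w_{S_j}^2).
$$
Taylor's theorem gives $|\bar p_f-1|\le Ce_f$ and $|\bar p_f-1-\ell_f|\le Ce_f^2$. Expanding $u^{s-1}v^{-s}$ about $(1,1)$ and using Jensen's inequality,
$$
\left|u^{s-1}v^{-s}-1-(s-1)\int\ell_f\,d\mu+s\int\ell_f\,d\nu\right|\le C\int e_f^2\,d(\mu+\nu).
$$
By (A7), condition (A1) holds with $n\omega^2\to0$. The bound in Lemma 1 does not depend on the prior, so we may remove the conditioning. This gives $\limsup E_0(R_n^s)\le1$ for every $s\in(0,1)$. Since $m_H(A_n^H)/m_H\to1$, the argument in (A2) proves (ii).

For (iii), the posterior odds of a true $H\ne G_0$ against $G_0$ are $O_P(\lambda_n)$ by (ii). By (i), those of a false graph are at most $\lambda_n^{-d^2}e^{-a_n/4}\to0$, with probability tending to one. There are finitely many graphs. ∎

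### Proof of Proposition 2

Here $f/\bar f=1+U$, where $U=abxy/\{(1+ax)(1+by)\}$. Since $P_0\{x/(1+ax)\}=-a/(1-a^2)$, we have $P_0U\sim\Delta$. Also $P_0U^2\sim\Delta$ and $\sup|U|\to0$. Thus $\log(1+U)$ has mean asymptotic to $\Delta/2$ and variance asymptotic to $\Delta$. The two limits follow from the Lindeberg central limit theorem and Chebyshev's inequality. In the first case $\lim_{M}\lim_nE_0\{\min(B_n,M)\}=e^v>1$. ∎

### Proof of Proposition 3

The log ratios are uniformly bounded on a countable space, so they form Glivenko–Cantelli classes. The divergence $KL(f_0,f)=-\frac12\sum_zq_z\log(1-c_z^2)$ is arbitrarily small with positive prior probability. Every $\bar f$ equals $f_0$, which gives $E_0(B_n)=1$.

Consider the joint law of the data and one posterior draw. We have $n\zeta(f,P_n)=\sum_z\ell_z$, where $\ell_z=\sum_{i:z_i=z}\log(1+c_zx_iy_i)$. Let $n_z$ be the number of observations with $z_i=z$.

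Given $z_1,\ldots,z_n$, the terms with $n_z=1$ are independent, identically distributed and bounded. Their mean is $\int_{-1/2}^{1/2}(1+c)\log(1+c)\,dc>0$. The number of these terms has expectation $\sum_znq_z(1-q_z)^{n-1}$, and the values $z\ge n$ show that this is at least a constant times $n/\log n$. Its variance is at most $2n$ by the Efron–Stein inequality. With probability tending to one, these terms therefore sum to at least a positive constant times $n/\log n$.

If $n_z\ge2$, then $e^{\ell_z}\ge1/2$ for $|c_z|\le1/(2n_z)$, so $\int e^{\ell_z}\,dc_z\ge1/(2n_z)$. Hence $\Pi(\ell_z<-t\mid D_n)\le2n_ze^{-t}$. The negative part of $\ell_z$ thus has posterior mean at most $1+\log(2n_z)\le2n_z^{1/2}$. The expected sum of these negative parts is at most
$$
2\sum_z\min\{(nq_z)^{1/2},(nq_z)^2\}=O(n/\log^2n),
$$
as is seen by splitting the sum at $z=n/\log^2n$. So $\zeta(f,P_n)>0$ with joint probability tending to one, which proves the claim. ∎

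### Proof of Theorem 3

Since $\beta>d$, we can choose
$$
1/(2\beta+d)<\gamma_1<\gamma_2<\gamma_3<1/(3d),\qquad a_n=n^{d\gamma_1},\qquad k_n=\lceil n^{\gamma_3}\rceil. \tag{A8}
$$
The prior satisfies conditions (2)–(5) of Shen et al. (2013), with $a_2=d/2$ and $\kappa=d$ in their notation. Under (8), their Theorem 4 gives $\Pi\{KL(f_0,f)\le t_n\}\ge e^{-Cnt_n}$, where $t_n=Cn^{-2\beta/(2\beta+d)}(\log n)^C$. This proves Condition 1(a).

Apply their Proposition 2 with, in their notation, $\epsilon=1/n$, $a=n$, $\sigma_0=n^{-\gamma_2}$, $H=\lceil n^{d\gamma_2}\rceil$ and $M=Hn^2$. It provides a set $\mathcal F_n$ of mixtures with $\min_j\sigma_j\ge n^{-\gamma_2}$ such that
$$
\Pi(\mathcal F_n^c)\le\exp(-cn^{d\gamma_2}),\qquad\log N(n^{-1},\mathcal F_n,\|\cdot\|_1)=O(n^{d\gamma_2}\log n).
$$
This proves (b).

For $f\in\mathcal F_n$, derivatives of order $r+1$ are bounded by $C_rn^{\gamma_2(d+r+1)}$. Taylor expansion on each cube puts $f$ within $C_rn^{\gamma_2d-(\gamma_3-\gamma_2)(r+1)}$ of $V_{k_n}$, which is $O(1/n)$ for a large fixed $r\ge\beta$. Likewise, $f_0$ is within $O(k_n^{-\beta})=O(\epsilon_n)$ of $V_{k_n}$. This proves (c). ∎

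### Proof of Theorem 4

We regard $k$ as part of the parameter. The space $V_k$ has dimension $J_k=(r+1)^dk^d$. Let $T_k$ be the orthogonal projection of $L_2(W)$ onto $V_k$. It acts separately on each cube, so it is bounded in supremum norm uniformly in $k$, and $\|T_kf_0-f_0\|_\infty=O(k^{-\beta})$. It is also a tensor product of univariate projections that preserve constants and integrals, so it commutes with taking margins.

To verify Condition 1, use (A8) and let $\mathcal F_n=\{k\le n^{\gamma_2}\}$. Part (b) follows from the tail of the prior on $k$ and the volume bound $N(n^{-1},\mathcal D_k,\|\cdot\|_1)\le(3n)^{J_k}$. For (c), choose a multiple $k'$ of $k$ in $[k_n,2k_n]$. Then $f\in V_{k'}$, and $f_0$ is within $O(k_n^{-\beta})=O(\epsilon_n)$ of $V_{k'}$.

For (a), take $k=\lceil n^{1/(2\beta+d)}\rceil$. For large $n$, we have $T_kf_0\in\mathcal D_k$ and $KL(f_0,T_kf_0)=O(k^{-2\beta})$. The subset $(1-n^{-1})T_kf_0+n^{-1}\mathcal D_k$ of $\mathcal D_k$ has conditional prior probability $n^{-(J_k-1)}$. On it, $KL(f_0,f)=O(k^{-2\beta}+n^{-1})$. The expression in (a) is therefore $O(k^d\log n)=o(a_n)$.

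Now let $G\subsetneq H$ be true and write $A_n=A_n^H$. By the proof of Theorem 2, $m_H/m_H(A_n)\to1$ and $m_H(A_n)/m_G(A_n)=O_P(1)$. It remains to show that $m_G(A_n)/m_G\to0$.

Condition the prior on $k$ and on the margins $f_S$ for all $S$ complete in $G$. These determine $f^G$, and the conditional law of $f$ is uniform on a compact convex slice $\mathcal S$ of $\mathcal D_k$. It suffices to show that the conditional probability of $A_n$ tends to zero uniformly over slices.

Suppose that $\mathcal S$ contains some $f\in A_n$. By (A6), the univariate margins of $f_0$ are within $C\epsilon_n$ of $V_k$ in $L_2$. One of them belongs to no $V_k$, and each $V_k$ is closed. Hence $k\to\infty$ uniformly over such slices. Put $f^\circ=T_kf^G$. Then $f^\circ_S=T_kf_S=f_S$ for every $S$ complete in $G$. By (6) and (A6),
$$
\|f^\circ-f_0\|_\infty\le C\|f^G-f_0\|_\infty+O(k^{-\beta})\to0 .
$$

Choose an edge $\{i,j\}$ of $H$ that is not in $G$, and let $g(o)=(2o_i-1)(2o_j-1)\in V_k$. A complete set $S$ of $G$ omits $i$ or $j$, so $g_S=0$. With $c=\inf_Wf_0/2$, it follows that $f^\circ+tg\in\mathcal S$ for $|t|\le c$ and large $n$. The linear functional $\Lambda(f)=\int fg$ thus ranges over an interval of length at least $2c/9$ on $\mathcal S$. On $A_n$, however, (A6) with $S=\{i,j\}$ gives $|\Lambda(f)-\Lambda(f_0)|\le C\epsilon_n$.

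Under the uniform law on a convex body of dimension $J$, a linear functional whose range has length $l$ has density at most $J/l$. To see this, note that the body contains the two cones whose base is any given level section and whose apexes are a minimizer and a maximizer of the functional. The conditional probability of $A_n$ is therefore at most
$$
CJ_k\epsilon_n\le C(k_n^{3d}/n)^{1/2}\to0 .
$$
Hence $m_H/m_G\to0$ in probability. Together with Theorem 2(i), this proves the final assertion. ∎

## References

Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34**, 2061–76.

*Copula e-values for conditional independence, with error control on the causal skeleton* (2026). arXiv:2612.10837.

Dass, S. C. & Lee, J. (2004). A note on the consistency of Bayes factors for testing point null versus non-parametric alternatives. *J. Statist. Plan. Infer.* **119**, 143–52.

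Dawid, A. P. & Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21**, 1272–317.

Dawid, A. P. & Lauritzen, S. L. (2001). Compatible prior distributions. In *Bayesian Methods with Applications to Science, Policy and Official Statistics*. Eurostat.

Ghosal, S., Lember, J. & van der Vaart, A. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Statist.* **2**, 63–89.

Ghosal, S. & van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

Grünwald, P., de Heide, R. & Koolen, W. (2024). Safe testing. *J. R. Statist. Soc.* B **86**, 1091–128.

Grünwald, P., Henzi, A. & Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. *J. Am. Statist. Assoc.* **119**, 1554–65.

Hairault, A., Robert, C. P. & Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

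Ignatiadis, N., Wang, R. & Ramdas, A. (2024). Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.

Jiang, B., Ye, C. & Liu, J. S. (2017). Bayesian nonparametric tests via sliced inverse modeling. *Bayesian Anal.* **12**, 89–112.

Jiang, S. & Tokdar, S. T. (2021). Variable selection consistency of Gaussian process regression. *Ann. Statist.* **49**, 2491–505.

Kunihama, T. & Dunson, D. B. (2014). Nonparametric Bayes inference on conditional independence. arXiv:1404.1429.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

McCulloch, R. E. & Rossi, P. E. (1992). Bayes factors for nonlinear hypotheses and likelihood distributions. *Biometrika* **79**, 663–76.

McVinish, R., Rousseau, J. & Mengersen, K. (2009). Bayesian goodness of fit testing with mixtures of triangular distributions. *Scand. J. Statist.* **36**, 337–54.

Neal, R. M. (2001). Annealed importance sampling. *Statist. Comp.* **11**, 125–39.

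Neykov, M., Balakrishnan, S. & Wasserman, L. (2021). Minimax optimal conditional independence testing. *Ann. Statist.* **49**, 2151–77.

Ramdas, A. & Wang, R. (2024). Hypothesis testing with e-values. arXiv:2410.23614.

Shah, R. D. & Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48**, 1514–38.

Shen, W., Tokdar, S. T. & Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100**, 623–40. Numbering as in arXiv:1109.6406.

Sutherland, D. J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.

Teymur, O. & Filippi, S. (2019). A Bayesian nonparametric test for conditional independence. arXiv:1910.11219.

Wang, R. & Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Statist. Soc.* B **84**, 822–52.
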